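# EXACT CONDITIONS FOR THE OPTIMALITY OF CONTROL LIMIT REPAIR RULES IN FINITE MARKOVIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-state system is inspected periodically and may be repaired to any better state. Douer and Yechiali proved that a generalized control limit rule is optimal if the transition law has increasing failure rate (IFR) and the costs satisfy four conditions. For the discounted criterion, we replace IFR by a condition that is *necessary and sufficient* for such a rule to be optimal for all these costs. The condition can be tested in polynomial time. When the new state is stochastically best, it says that certain excursion distributions are stochastically ordered. Under this ordering, for both the discounted and the average criterion, we remove one cost condition and weaken another. The weakened condition is itself necessary, for optimality under all IFR laws, when every repair is strictly unprofitable over a single period. For the average criterion, necessity of the conditions on the law is proved under positivity assumptions.

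Key Words: maintenance policies, control limit rules, Markovian deterioration, stochastic order

## 1. INTRODUCTION

A basic question in maintenance theory is when an optimal policy can be described by one critical state. Derman [3] and Kolesar [7] gave sufficient conditions for systems that can only be left alone or replaced. Douer and Yechiali [4] allowed a repair from any state to any better one. Their main result [4, Theorem 2.1] is that, under an IFR transition law and four conditions on the costs, it is optimal to intervene exactly in the states at or above some limit.

Further sufficient conditions, for this and related models, were obtained by So [13], Stadje and Zuckerman [15], Benyamini and Yechiali [1], and Kurt and Kharoufeh [9]. For general Markov decision processes, Krishnamurthy [8] relaxed the usual supermodularity assumptions while keeping stochastic monotonicity, which is the IFR assumption. Converse results are rarer. Eppen [5] found almost necessary conditions on the transition matrix when repair costs are linear and operating costs are convex. Hsiau, Lin and Yao [6] characterized the rewards that yield threshold stopping rules for all skip-free random walks.

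For problems with two actions, threshold optimality can also be verified through index or ladder quantities. See Varaiya, Walrand and Buyukkoc [16], Niño-Mora [10], and Christensen and Irle [2]. We borrow from these works the comparison of consecutive thresholds and the use of costs averaged over an excursion. Their results concern a given cost or reward function. In the repair model, the value of intervening is an unknown minimum over all better states, and we seek a condition that covers all costs at once. We know of no earlier characterization for this model.

We improve Theorem 2.1 of [4] in three ways.

1. For each discount factor, we characterize the transition laws under which its conclusion holds for all the costs of [4] (Theorem 2.1). Theorem 2.2 is the average cost counterpart, with the converse proved under positivity assumptions.
2. We give an explicit condition, strictly weaker than IFR, under which the conclusion holds for both criteria and for a larger class of costs (Theorem 3.1).
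3. We show that the explicit condition is necessary when the new state is stochastically best (and, for the average criterion, the law is positive). Our cost condition is likewise necessary when repairs are strictly unprofitable over one period (Theorem 3.2).

The usual induction on the horizon cannot give these results. We exhibit a system that satisfies our conditions although its two-period problem has no optimal control limit rule.

Section 2 treats arbitrary transition laws. Section 3 contains the explicit conditions, special cases and the example.

## 2. ARBITRARY TRANSITION LAWS

### The Model

The states are $0,1,\dots,N$, with $N\ge2$. State $0$ is new and state $N$ is failed. Put $n=N-1$, and let $[i,j]$ denote an interval of integers.

In state $i\le n$ the controller selects $k\le i$, pays a repair cost $c_{ik}\ge0$ and an operating cost $r_k\ge0$, and the next state is drawn from $p_k=(p_{k0},\dots,p_{kN})$. The choice $k=i$ means no repair, and $c_{ii}=0$. In state $N$ the choice $k=0$ is compulsory and costs $c_{N0}+r_0$. The *law* is the matrix $P$ with rows $p_0,\dots,p_n$. As in [4], we assume throughout that the unrepaired system can reach $N$ from every state.

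For $0<\alpha<1$ the criterion is the expected total $\alpha$-discounted cost. The value $\alpha=1$ stands for the long-run average cost. A rule is *optimal* if it minimizes the criterion for every initial state. A *control limit rule* (called "generalized" in [4]) is a non-randomized stationary rule that, for some $i^*\in[1,N]$, repairs exactly in the states $i\ge i^*$.

The net one-period cost of a repair is
$$d_{ik}=c_{ik}+r_k-r_i,\qquad k<i\le n .$$
With any function $u$ on $[0,n]$ we associate
$$m(i)=\min_{k<i}\{d_{ik}+u(k)\},\qquad a(i)=\min_{k\le i}u(k),\qquad b(i)=\min_{i\le v\le n}u(v), \tag{2.1}$$
where $m(0)=\infty$. The optimality equations, for a constant $g$ and a function $h$ on $[0,N]$, are
$$
\begin{aligned}
g+h(i)&=r_i+\min\{u(i),m(i)\},\qquad i\le n,\\
g+h(N)&=c_{N0}+r_0+u(0),\qquad\text{where } u=\alpha Ph .
\end{aligned}\tag{2.2}
$$

We use the following standard facts [11]. If (2.2) has a solution, every stationary rule attaining its minima is optimal. For $\alpha<1$ a solution exists, $h+g/(1-\alpha)$ is the minimal cost, and a stationary rule is optimal only if it attains the minima.

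Call a pair $i<v\le n$ an *inversion* if $m(i)<u(i)$ and $u(v)<m(v)$. If $\alpha<1$ and a solution of (2.2) has an inversion, then no control limit rule is optimal.

### Conditions

The costs are *admissible* if they satisfy the four conditions of [4].

**Condition 2.1.** $c_{ik}\le c_{vk}$ for $k\le i<v\le n$, and $c_{n0}\le c_{N0}$.

**Condition 2.2.** $r_0\le r_1\le\dots\le r_n$.

**Condition 2.3.** $d_{ik}\ge0$ for $k<i\le n$.

**Condition 2.4.** $d_{vk}\le d_{ik}$, that is, $c_{vk}-c_{ik}\le r_v-r_i$, for $k<i<v\le n$.

For distributions, write $p\preceq q$ if $pf\le qf$ for every nondecreasing $f$. The law is IFR if $p_0\preceq\dots\preceq p_n$. Theorem 2.1 of [4] states that, for an IFR law and admissible costs, some control limit rule is optimal under each criterion.

Write $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $x^-=x^+-x$. Let $e_j$ be the $j$th unit vector. Let $u1_{[0,\ell]}$ be the function on $[0,N]$ that equals $u$ on $[0,\ell]$ and vanishes elsewhere.

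For $-1\le\ell\le n$, let $P_\ell$ be the square matrix with entries $p_{ij}1_{\{j\le\ell\}}$, $0\le i,j\le n$. Its spectral radius is less than one, since $N$ can be reached from every state. For $0<\alpha\le1$ define
$$G_\ell=\alpha(I-\alpha P_\ell)^{-1}P .$$
Then $G_\ell\ge\alpha P$ entrywise, and $u=G_\ell f$ is the unique solution of
$$u=\alpha P\,(f+u1_{[0,\ell]}). \tag{2.3}$$
The entry $G_\ell(i,j)$ is the expected discounted number of visits to $j$ by the unrepaired system started at $i$. Visits are counted from the first transition up to and including the first transition that ends above $\ell$.

The next condition replaces IFR. It involves only $P$ and $\alpha$.

**Condition 2.5.** Whenever $\ell\in[0,n]$, $f$ is nondecreasing on $[0,N]$, and $u=G_\ell f$ satisfies
$$u(\ell)\le0,\qquad u(v)>0\ \ (\ell<v\le n),\qquad u(0)\le f(N)-f(n), \tag{2.4}$$
the function $u^+$ is nonincreasing on $[0,\ell]$.

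The condition fails exactly when, for some $1\le i<\ell\le n$, a nondecreasing $f$ satisfies (2.4), $u(i)>0$ and $u(i)-u(i-1)>0$. These inequalities are linear and homogeneous in $f$, so each "$>0$" may be replaced by "$\ge1$". Thus $n(n-1)/2$ linear feasibility problems in $N+1$ variables decide Condition 2.5, in polynomial time for rational data.

### Optimality of Control Limit Rules

**Lemma 2.1.** *Under Conditions 2.1 and 2.2, for every $u$ the function*
$$H(i)=r_i+\min\{b(i),m(i)\}\quad(i\le n),\qquad H(N)=c_{N0}+r_0+u(0)$$
*is nondecreasing on $[0,N]$.*

**Proof:** Let $1\le j\le n$. We have $r_j+b(j)\ge r_{j-1}+b(j-1)\ge H(j-1)$. For $k<j$,
$$r_j+d_{jk}+u(k)=c_{jk}+r_k+u(k)\ge c_{j-1,k}+r_k+u(k)\ge H(j-1),$$
where for $k=j-1$ the last step uses $u(j-1)\ge b(j-1)$. Hence $H(j)\ge H(j-1)$. Finally, $H(N)\ge c_{n0}+r_0+u(0)\ge H(n)$. Q.E.D.

Let $S$ map functions on $[0,n]$ to functions on $[0,N]$. Call $S$ *regular* if $z\le z'+t$ implies $Sz\le Sz'+t$ for every constant $t\ge0$.

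**Lemma 2.2.** *Let $\alpha<1$ and let $S$ be regular. For each $f$, the equation $u=\alpha P(f+Su)$ has a unique solution $U(f,S)$. Moreover:*

*(i) If $z\ge\alpha P(f+Sz)$, then $z\ge U(f,S)$.*

*(ii) $U(f+t,S)$ is continuous in the constant $t$, and $U(f+t',S)\ge U(f+t,S)+\alpha(t'-t)$ for $t'\ge t$.*

**Proof:** The map $z\mapsto\alpha P(f+Sz)$ is a monotone contraction in the maximum norm. This gives existence, uniqueness and continuity, and iteration from $z$ gives (i). By (i), $U(f+t',S)\ge U(f+t,S)$. Subtracting the two defining equations then gives (ii). Q.E.D.

For real $\lambda$ define the regular map
$$T_\lambda u(i)=\min\{u(i),\lambda\vee a(i)\}\quad(i\le n),\qquad T_\lambda u(N)=\lambda\vee u(0),$$
and put $T=T_0$. Two properties follow from the definition.

(T1) If $u\vee\lambda$ is nonincreasing on $[0,\ell]$, then $T_\lambda u=u$ on $[0,\ell]$.

(T2) If $u(\ell)\le\lambda$, then $T_\lambda u=\min\{u,\lambda\}$ on $[\ell,n]$.

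Our main result is the following.

**Theorem 2.1.** *Fix a law $P$ and $0<\alpha<1$. An optimal control limit rule exists for every choice of admissible costs if and only if Condition 2.5 holds.*

The proof rests on a reformulation of the condition.

**Proposition.** *For $\alpha<1$, Condition 2.5 is equivalent to the following property.*

(B) *If $f$ is nondecreasing, $u=U(f,T)$ and $u(v)\le0$, then $u^+$ is nonincreasing on $[0,v]$.*

**Proof:** Assume (B), and let $\ell,f,u$ be as in Condition 2.5. By (2.4), $f'=f-u^+(0)e_N$ is nondecreasing. Let $Sz$ equal $z$ on $[0,\ell]$, $\min\{z,0\}$ on $[\ell+1,n]$, and $z^+(0)$ at $N$. By (2.3) and (2.4), $u=U(f',S)$.

By (T2), $Tu\le Su$. Lemma 2.2(i) therefore shows that $u'=U(f',T)$ satisfies $u'\le u$. In particular $u'(\ell)\le0$, so by (B) the function $(u')^+$ is nonincreasing on $[0,\ell]$. Now (T1) and (T2) give $Tu'=Su'$, and uniqueness gives $u'=u$. This proves Condition 2.5.

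Conversely, assume Condition 2.5 and fix a nondecreasing $f$. For $-1\le\ell\le n$ and real $t$, put
$$S_\ell z=z1_{[0,\ell]}+z^+(0)e_N,\qquad u_\ell^t=U(f+t,S_\ell),\qquad u^t=U(f+t,T).$$
We verify the conclusion of (B) for every $u^t$.

For $\ell\ge0$, Lemma 2.2(ii) gives a unique $t_\ell$ with $u_\ell^{t_\ell}(\ell)=0$. Since $S_\ell z=S_{\ell-1}z$ when $z(\ell)=0$,
$$u_\ell^{t_\ell}=u_{\ell-1}^{t_\ell}. \tag{2.5}$$
Set $t_{n+1}=-\infty$, and let $s\ge0$ be the least index with $t_s\ge t_{s+1}\ge\dots\ge t_n$. We claim that, for $s\le\ell\le n$,
$$u_\ell^{t_\ell}\ge0\ \text{ on }[\ell,n],\qquad u_\ell^t>0\ \text{ on }[\ell+1,n]\ \text{ for }t>t_{\ell+1}. \tag{2.6}$$
This is clear for $\ell=n$. If it holds for $\ell+1$, then (2.5) gives $u_\ell^{t_{\ell+1}}\ge0$ on $[\ell+1,n]$. Lemma 2.2(ii) and $t_\ell\ge t_{\ell+1}$ then give (2.6) for $\ell$.

*Case 1: $t\le t_s$.* Choose $\ell\ge s$ with $t_{\ell+1}<t\le t_\ell$, and put $z=u_\ell^t$. Then $z=G_\ell f'$, where $f'=f+t+z^+(0)e_N$ is nondecreasing and $f'(N)-f'(n)\ge z(0)$. Also $z(\ell)\le0$, and $z>0$ on $[\ell+1,n]$ by (2.6). By Condition 2.5, $z^+$ is nonincreasing on $[0,\ell]$. Hence $Tz=S_\ell z$ by (T1) and (T2), so $u^t=z$. Every $v$ with $z(v)\le0$ lies in $[0,\ell]$, and the conclusion of (B) follows.

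*Case 2: $t>t_s$.* First apply Case 1 at $t_s$. The index $\ell$ chosen there satisfies $t_s=\dots=t_\ell$, so (2.5) gives
$$z:=u^{t_s}=u_s^{t_s}=u_{s-1}^{t_s}.$$
By (2.6), $z\ge0$ on $[s,n]$. If $s\ge1$, then $t_{s-1}<t_s$, so $z(s-1)>0$. Since $z^+$ is nonincreasing on $[0,\ell]$, we get $z>0$ on $[0,s-1]$. Thus $z\ge0$ everywhere. By Lemma 2.2(ii), $u^t>0$ everywhere, and (B) requires nothing of $u^t$. Q.E.D.

**Proof of Theorem 2.1.** *Necessity.* Suppose that (B) fails. Then there are a nondecreasing $f$ and states $1\le i<v\le n$ such that $u=U(f,T)$ has $u(i)>u^+(i-1)$ and $u(v)\le0$. Subtracting a small positive constant from $f$ preserves the first inequality and makes $u(v)<0$, by Lemma 2.2(ii). Define
$$r_j=f(j)-f(0),\qquad c_{jk}=r_j-r_k+u^-(k)\quad(k<j\le n),\qquad c_{N0}=f(N)-f(0)+u^-(0).$$
These costs are admissible, with $d_{jk}=u^-(k)$. Here $m(j)=\min_{k<j}u^+(k)$, so $\min\{u(j),m(j)\}=Tu(j)$. Therefore $h=f+Tu$ and $g=-f(0)$ solve (2.2). Since
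$$m(i)\le u^+(i-1)<u(i),\qquad u(v)<0\le m(v),$$
this solution has an inversion.

*Sufficiency.* Assume (B). If $u=\alpha Ph$ and $f=h-T_\lambda u$, then $u-\lambda=U(f+\lambda-\lambda/\alpha,T)$. Hence, for $u=\alpha Ph$ and any real $\lambda$:

(B′) If $h-T_\lambda u$ is nondecreasing and $u(v)\le\lambda$, then $u\vee\lambda$ is nonincreasing on $[0,v]$.

Fix admissible costs. We solve a modified system and show that its solution also solves (2.2). With $u=\alpha Ph$ and the notation (2.1), the modified system is
$$
\begin{aligned}
h(i)&=r_i+w(i)\quad(i\le n),\qquad h(N)=c_{N0}+r_0+u(0),\\
w(i)&=\min\{u(i),\ m(i),\ m(n)\vee a(i)\vee b(i)\}.
\end{aligned}\tag{2.7}
$$
Its right-hand side is an $\alpha$-contraction in $h$, so a solution exists.

Put $\lambda_0=m(n)$. By Condition 2.4, $m$ is nonincreasing, and by Condition 2.3, $m\ge a$. Thus $m(i)\ge\lambda_0\vee a(i)$ for all $i$. As $\lambda_0\ge a(n)$, there is a largest $\ell$ with $u(\ell)\le\lambda_0$. For $i\le\ell$ we have $b(i)\le\lambda_0$, and for $i>\ell$ we have $a(i)\le\lambda_0<b(i)\le u(i)$. Consequently
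$$w=T_{\lambda_0}u\ \text{ on }[0,\ell],\qquad w=\min\{b,m\}\ge\lambda_0\ \text{ on }[\ell+1,n]. \tag{2.8}$$
In particular, $w(n)=\lambda_0$ if $\ell<n$. By Lemma 2.1, $h$ is nondecreasing on $[\ell+1,n]$. Conditions 2.1 and 2.3 also give
$$h(N)\ge r_n+d_{n0}+u(0)\ge r_n+(\lambda_0\vee u(0)). \tag{2.9}$$

*Step 1: the states $i\le\ell$.* By (2.8) and (T2), the function $h-T_{\lambda_0}u$ equals $r$ on $[0,\ell]$ and equals $h-\lambda_0\ge r$ on $[\ell+1,n]$. Its value at $n$ is $r_n$, and by (2.9) its value at $N$ is at least $r_n$. It is therefore nondecreasing. By (B′), $u\vee\lambda_0$ is nonincreasing on $[0,\ell]$. Then (T1) gives $w=u$ on $[0,\ell]$, and so $u\le m$ there.

*Step 2: the states $i>\ell$.* If $\ell=n$, put $i^*=N$ and omit this step. Otherwise let $i^*$ be the least $i>\ell$ with $m(i)\le b(i)$. The state $n$ satisfies this inequality, so $i^*\le n$. Since $m$ is nonincreasing and $b$ is nondecreasing, $w=m\le u$ on $[i^*,n]$.

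For $\ell<i<i^*$ we have $w(i)=b(i)<m(i)$. We prove by induction that $u(i)=b(i)$ for these $i$. Suppose that $u(j)=b(j)$ for $\ell<j<i$, and put $\lambda=b(i)>\lambda_0$. The function $u\vee\lambda$ is nonincreasing on $[0,\ell]$ by Step 1, and it equals $\lambda$ on $[\ell,i-1]$. By (T1) and (T2),
$$T_\lambda u=u=w\ \text{ on }[0,i-1],\qquad T_\lambda u=\lambda\ \text{ on }[i,n].$$
So $f=h-T_\lambda u$ equals $r$ on $[0,i]$ and $h-\lambda$ on $[i,n]$. By (2.9),
$$f(N)\ge r_n+(\lambda_0\vee u(0))-(\lambda\vee u(0))\ge r_n+\lambda_0-\lambda=f(n).$$
Thus $f$ is nondecreasing. Choose $v\ge i$ with $u(v)=\lambda$. By (B′), $u(i)\le u(i-1)\vee\lambda=\lambda$, which completes the induction.

We have shown that $w=u\le m$ on $[0,i^*-1]$ and $w=m\le u$ on $[i^*,n]$. Hence $h$ solves (2.2) with $g=0$, and a control limit rule with limit $i^*$ attains the minima. Q.E.D.

### The Average Cost Criterion

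**Theorem 2.2.** *(a) If Condition 2.5 holds along a sequence of discount factors increasing to $1$, then an average optimal control limit rule exists for all admissible costs.*

*(b) Suppose that $p_{iN}>0$ for all $i\le n$. Then Condition 2.5 with $\alpha=1$ is sufficient for the same conclusion. If also $p_{0j}>0$ for $1\le j\le n$, it is necessary.*

**Proof:** (a) We argue as in [4]. There are finitely many control limit rules, so by Theorem 2.1 one of them is optimal along a subsequence. For each stationary rule, $1-\alpha$ times the discounted cost tends to the average cost. Since some stationary rule is average optimal [11], the assertion follows.

(b) We use Ross's reduction to a discounted problem [12]. Choose $0<\varepsilon<\min_ip_{iN}$ and put
$$\beta=1-\varepsilon,\qquad p_i'=(p_i-\varepsilon e_N)/\beta . \tag{2.10}$$
Then $\beta P'h=Ph-\varepsilon h(N)$ for all $h$. By (2.3), the matrices belonging to $(P',\beta)$ and to $(P,1)$ satisfy
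$$G_\ell'f=G_\ell\,(f-\varepsilon f(N)). \tag{2.11}$$
The map $f\mapsto f-\varepsilon f(N)$ is a bijection that preserves increments. So Condition 2.5 holds for $(P,1)$ if and only if it holds for $(P',\beta)$.

If $(0,h)$ solves (2.2) for $(P',\beta)$, then $(g,h)$ with $g=\varepsilon h(N)$ solves it for $(P,1)$, with the same minimizers. Sufficiency now follows from Theorem 2.1.

If the condition fails, the proof of Theorem 2.1 supplies admissible costs for which $(g,h)$ has an inversion. Under the additional assumption, every stationary rule has a single recurrent class, which contains $[1,N]$. The average cost of the rule is $g$ plus the stationary mean of the amount by which its action exceeds the minimum in (2.2). For a control limit rule, this amount is positive at one of the two states of the inversion. Its average cost therefore exceeds the optimal value $g$. Q.E.D.

### A Special Case

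Let $p_i=(1-\theta_i)\mu+\theta_ie_N$, where $\mu$ is any distribution on $[0,n]$. Suppose that the failure probabilities $\theta_i>0$ form a bathtub curve, first nonincreasing and then nondecreasing.

For nondecreasing $f$ and $u=U(f,T)$, the function $h=f+Tu$ is largest at $N$. Hence $u(i)=\alpha\mu h+\alpha\theta_i(h(N)-\mu h)$ is also a bathtub curve, and (B) holds. So a control limit rule is optimal for all admissible costs and both criteria, although the law need not be IFR.

## 3. EXPLICIT CONDITIONS

### Conditions

Let $0<\alpha\le1$. For $0\le i\le n$, define the *excursion distribution*
$$\gamma_i=G_{i-1}(i,\cdot)\Big/\sum_jG_{i-1}(i,j).$$
It records the discounted frequencies of the states visited from $i$ until the unrepaired system is next found in state $i$ or worse. In particular, $\gamma_0=p_0$. Ratios of the form $\gamma_if$ are familiar from the computation of Gittins indices [16].

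By (2.3),
$$G_if=G_{i-1}f+(G_if)(i)\,G_{i-1}e_i . \tag{3.1}$$
Evaluating at $i$ gives $(1-G_{i-1}(i,i))\,G_i(i,\cdot)=G_{i-1}(i,\cdot)$. Both rows are nonnegative and nonzero, so $G_i(i,\cdot)$ is also a positive multiple of $\gamma_i$. Formula (3.1) is a state elimination step (cf. Sonin [14]), and it yields all the $\gamma_i$ in $O(N^3)$ arithmetic operations.

**Condition 3.1.** $\gamma_0\preceq\gamma_1\preceq\dots\preceq\gamma_n$.

**Condition 3.2.** $\min\{\alpha c_{N0},d_{v0},d_{v1},\dots,d_{vk}\}\le d_{ik}$ for $k<i<v\le n$.

Condition 3.2 is weaker than Condition 2.4. A repair from $i$ to $k$ need only be matched, in net cost, by a repair from $v$ to *some* state at least as good as $k$. Repairs with $d_{ik}\ge\alpha c_{N0}$ need not be matched at all.

### Sufficiency and Necessity

The next lemma is a version of the threshold comparison used in [16] and in [2, Theorem 5.1].

**Lemma 3.1.** *Assume Condition 3.1. If $f$ is nondecreasing and $\gamma_if\ge0$, then $G_{i-1}f\ge\alpha\gamma_if$ on $[i,n]$. In particular, $p_0\preceq p_v$ for all $v$.*

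**Proof:** We use downward induction on $i$. Put $f_0=f-\gamma_if$. Then $(G_if_0)(i)=0$, so by (3.1) the functions $G_{i-1}f_0$ and $G_if_0$ coincide. If $i<n$, then $\gamma_{i+1}f_0\ge0$, and the induction hypothesis gives $G_if_0\ge0$ on $[i+1,n]$. In every case, therefore, $G_{i-1}f_0\ge0$ on $[i,n]$. The first assertion follows because $G_{i-1}1\ge\alpha$. For the second, take $i=0$ and replace $f$ by $f-p_0f$. Q.E.D.

**Theorem 3.1.** *Let $0<\alpha\le1$. Under Conditions 2.1, 2.2, 3.1 and 3.2, an optimal control limit rule exists.*

**Proof:** Let $K$ be the compact convex set of functions with $0=h(0)\le\dots\le h(N)=c_{N0}$. For $h\in K$ put $u=\alpha Ph$, and form $H$ as in Lemma 2.1. Lemma 3.1 gives $b(0)=u(0)$, so $H(N)-H(0)=c_{N0}$. Hence the continuous map $h\mapsto H-H(0)$ sends $K$ into itself. By Brouwer's theorem, there are $h\in K$ and a constant $g$ with $H=g+h$.

Let $i^*$ be the least $i$ with $m(i)<b(i)$, or $N$ if there is none. We show by induction that $u(i)=b(i)$ for $i<i^*$. Suppose that $u(j)=b(j)$ for $j<i$, and put $\lambda=b(i)$. The function
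$$f=H-\lambda-(u-\lambda)1_{[0,i-1]}$$
equals $r$ on $[0,i]$ and $H-\lambda$ on $[i,N]$, so it is nondecreasing. By (2.3),
$$u-\lambda=G_{i-1}f',\qquad f'=f+\lambda-g-\lambda/\alpha .$$
If $u(i)>\lambda$, then $\gamma_if'>0$, and Lemma 3.1 gives $u>\lambda$ on all of $[i,n]$. This contradicts the definition of $\lambda$. Thus $u=b\le m$ on $[0,i^*-1]$, and in particular $u$ is nondecreasing there.

Now suppose that $i=i^*\le n$, and choose $k<i$ with $d_{ik}+u(k)<b(i)$. Since $h\in K$,
$$d_{ik}<u(i)-u(k)\le\alpha c_{N0}.$$
For each $v\in[i+1,n]$, Condition 3.2 therefore provides $k'\le k$ with $d_{vk'}\le d_{ik}$. Hence
$$m(v)\le d_{vk'}+u(k')\le d_{ik}+u(k)<b(i)\le b(v).$$
So $m<b\le u$ on $[i^*,n]$. It follows that $\min\{b,m\}=\min\{u,m\}$ everywhere. Thus $(g,h)$ solves (2.2), and a control limit rule with limit $i^*$ attains the minima. Q.E.D.

**Theorem 3.2.** *(a) Suppose that $p_0\preceq p_i$ for all $i$. Let $\alpha<1$, or let $\alpha=1$ and all $p_{ij}>0$. Then an optimal control limit rule exists for all admissible costs if and only if Condition 3.1 holds.*

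*(b) Every IFR law satisfies Condition 3.1 for every $0<\alpha\le1$.*

*(c) Let $0<\alpha\le1$, and fix costs satisfying Conditions 2.1 and 2.2, with all $d_{ik}>0$. Then an optimal control limit rule exists for every IFR law if and only if Condition 3.2 holds.*

**Proof:** (a) Sufficiency follows from Theorem 3.1. For necessity, first let $\alpha<1$. By Theorem 2.1 and the Proposition, (B) holds.

Fix a nondecreasing $f$ and $v\in[1,n]$. Let $Sz=\min\{z,0\}1_{[0,n]}$ and $u=U(f,S)$. By Lemma 2.2(ii), after adding a constant to $f$ we may assume that $\min_{j\ge v}u(j)=0$.

Let $j$ minimize $u$ over $[0,n]$. Then $u(j)\le Su\le0$, so $\alpha p_jf\le(1-\alpha)u(j)\le0$. Consequently
$$u(0)\le\alpha p_0f\le\alpha p_jf\le0 .$$
It follows that $Su=Tu$, so $u=U(f,T)$. Apply (B) at a zero of $u$ in $[v,n]$. Since $u^+(0)=0$, we obtain $u\le0$ on $[0,v]$. As $u\ge0$ on $[v,n]$, we have $Su=u1_{[0,v-1]}$, that is, $u=G_{v-1}f$. The relations $u(v-1)\le0=u(v)$ now give $\gamma_{v-1}f\le0=\gamma_vf$. Hence $\gamma_{v-1}\preceq\gamma_v$.

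For $\alpha=1$, Theorem 2.2(b) and its proof show that the pair $(P',\beta)$ of (2.10) satisfies Condition 2.5. Also $p_0'\preceq p_i'$ for all $i$, so the distributions $\gamma_i'$ are ordered. By (2.11), $\gamma_i'=(\gamma_i-\varepsilon e_N)/\beta$, so the $\gamma_i$ are ordered too.

(b) For $\alpha<1$, combine (a) with Theorem 2.1 of [4]. The $\gamma_i$ are continuous in $\alpha\in(0,1]$, which gives the case $\alpha=1$.

(c) Sufficiency follows from (b) and Theorem 3.1. If Condition 3.2 fails, choose $k<i<v$ and $t$ with
$$0<d_{ik}<t<\min\{\alpha c_{N0},d_{v0},\dots,d_{vk}\}.$$
For small $\eta>0$, consider the IFR law $p_j=(1-\theta_j)e_0+\theta_je_N$, where $\theta_j=\eta$ for $j\le k$ and $\theta_j=\eta+t/(\alpha c_{N0})$ for $j>k$.

Every solution of (2.2) has $h(N)-h(0)=c_{N0}$. So $u(j)=u(0)$ for $j\le k$, and $u(j)=u(0)+t$ for $j>k$. Since $d_{ik}<t$, we get $m(i)<u(i)$. Since $d_{vj}>t$ for $j\le k$ and $d_{vj}>0$ for $k<j<v$, we get $u(v)<m(v)$. This inversion settles the case $\alpha<1$.

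For $\alpha=1$, mix every row with the uniform distribution, giving the latter weight $\delta$. The law remains IFR. For a fixed small $\varepsilon$, the solution of (2.2) obtained through (2.10) is continuous in $\delta$, so the inversion persists for small $\delta>0$. All transition probabilities are now positive, and the last paragraph of the proof of Theorem 2.2 shows that no control limit rule is optimal. Q.E.D.

By part (b), Theorem 3.1 contains Theorem 2.1 of [4] for both criteria.

### Special Cases

*Irreversible wear.* If $p_{ij}=0$ for $j<i$, then $\gamma_i=p_i$. For such laws with $p_0\preceq p_i$ for all $i$, and for $\alpha<1$, Theorem 3.2(a) shows that IFR is necessary as well as sufficient.

*Recovery by one step.* If $p_{ij}=0$ for $j<i-1$, then (2.3) gives, for $i\ge1$,
$$G_{i-1}(i,\cdot)=\alpha p_i+\alpha p_{i,i-1}G_{i-1}(i-1,\cdot).$$
So $\gamma_i$ is a mixture of $p_i$, with positive weight, and $\gamma_{i-1}$. Condition 3.1 becomes $\gamma_{i-1}\preceq p_i$ for $1\le i\le n$. Each row has to dominate only a weighted average of the earlier rows, whereas IFR requires it to dominate all of them.

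### Example

Let $N=4$ and
$$P=\begin{pmatrix}0.8&0.2&0&0&0\\0.4&0.2&0.1&0&0.3\\0&0.2&0.4&0.2&0.2\\0&0&0.55&0.3&0.15\end{pmatrix}.$$
The failure probability decreases strictly over states $1,2,3$, so the law is not IFR. For $\alpha=1$, the rows $G_{i-1}(i,\cdot)$, $i=1,2,3$, are
$$(2,\,0.6,\,0.1,\,0,\,0.3),\qquad(1,\,0.5,\,0.45,\,0.2,\,0.35),\qquad(1,\,0.5,\,1,\,0.5,\,0.5).$$
The tail sums $\sum_{j\ge k}\gamma_i(j)$ are as follows.

| $i\backslash k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 0 | 1/5 | 0 | 0 | 0 |
| 1 | 1/3 | 2/15 | 1/10 | 1/10 |
| 2 | 3/5 | 2/5 | 11/50 | 7/50 |
| 3 | 5/7 | 4/7 | 2/7 | 1/7 |

Every column increases strictly. By continuity, Condition 3.1 holds for all laws near $P$ and all $\alpha\le1$ near $1$. For these laws and values of $\alpha$, a control limit rule is optimal for all admissible costs.

Theorem 3.1 also covers costs that are not admissible. For instance, take $r=(0,4,5,6)$ and
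$$c_{10}=6,\quad c_{20}=7,\quad c_{30}=8,\quad c_{40}=10,\quad c_{21}=3,\quad c_{31}=7,\quad c_{32}=4 .$$
Condition 2.4 fails because $d_{31}=5>2=d_{21}$. Condition 3.2 holds because $d_{v0}=2\le d_{ik}$ throughout.

Finally, take the admissible costs $r\equiv0$, $c_{ik}=1$ for $k<i\le3$, and $c_{40}=4$, with a horizon of two periods. Doing nothing in states $1,2,3$ costs $1.2\alpha$, $0.8\alpha$ and $0.6\alpha$ in total, while the best intervention costs $1$. For $\alpha>5/6$, the only optimal first decisions are to replace in state $1$ and to do nothing in states $2$ and $3$. Thus the control limit structure can hold for the infinite horizon and fail for a finite one.

**Remarks.**

1. The necessity statements concern classes of problems: all admissible costs for a given law, or all IFR laws for given costs. A single problem that violates our conditions may still have an optimal control limit rule.

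2. The models of [4] with uncertain repair or a continuous state space are not treated here.
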